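# On Continuous Crossed Comparisons of Pros and Cons: Between Vetoes, Acyclicity Forces a Net Predisposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Two options can be compared by setting the pros of the first and the cons of the second against the pros of the second and the cons of the first. Dubois, Fargier, and Bonnefon observed that their qualitative bipolar rule has this *crossed* form, which escapes the usual numerical models. They left open both the search for a general enough framework and the treatment of graded arguments. We study all continuous monotone crossed rules on graded pros and cons that can be combined freely. We prove that such a rule has no cycle of strict preferences if and only if, in each interval of strengths free of vetoes, its strict preferences on any finite set of options agree with a net predisposition, that is, a measure of the pros minus a measure of the cons. No independence, strict monotonicity or transitivity of indifference is assumed. In particular, an acyclic rule of this kind without vetoes differs only by its ties from a single, possibly non-Archimedean, net predisposition. This fails if vetoes or discontinuities are allowed. We also list all the non-trivial quasi-transitive rules of this kind that satisfy weak unanimity and put pros and cons on a common scale. They are obtained by stacking sums and maxima.

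## 1. Introduction

A person hesitating between two options often builds a case for each. The case for one option consists of what is good about it and what is bad about its rival, and the stronger case wins. We call such a comparison *crossed*. Dubois, Fargier, and Bonnefon (2008) met this form in their study of qualitative decisions. Their bipolar possibility rule measures a case by its most important argument. The net predisposition of Cumulative Prospect Theory (Tversky & Kahneman, 1992) has the same form, with a sum in place of the maximum.

The two rules come from different traditions. In the numerical one, every argument counts and indifference is transitive. In the qualitative one, strong arguments drown weak ones and indifference is not transitive. Yet the two are compatible: Dubois et al. showed that the possibility rule is refined by a lexicographic rule, which is a net predisposition with rapidly growing weights. Fargier and Sabbadin (2005) had found the same relation between possibilistic criteria and expected utility. These results treat one rule at a time, by exhibiting suitable weights. They do not say whether the agreement is a peculiarity of maxima and minima, or whether every coherent way of weighing two cases conceals a net predisposition.

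This question is tied to the two unresolved issues with which Dubois et al. close their paper. First, crossed comparisons do not fit the framework of bi-capacities (Grabisch & Labreuche, 2005) or that of bipolar capacities (Greco, Matarazzo, & Slowinski, 2002), so they might form a large new family of rules. Second, the arguments in their model are either present or absent, whereas real criteria are satisfied to a degree. The classical theorems of conjoint measurement (Debreu, 1960; Krantz, Luce, Suppes, & Tversky, 1971) do handle degrees. But they assume transitive indifference and preferential independence, and the possibility rule has neither.

In this paper, we let the strength of a case be *any* continuous monotone function of graded pros and cons, and we ask only that strict preference have no cycle. Our main result (Theorem 1) is that this already forces a refinement by net predispositions. The only obstacle to a single net predisposition is the presence of *veto levels*, at which one side cannot be compensated by the other. The weights may change from one side of a veto level to the other. Even the separability of pros and cons between vetoes is a conclusion of the theorem. A second result (Theorem 2) describes the rules explicitly under quasi-transitivity, weak unanimity, non-triviality and a common scale. Among these, one further axiom singles out net predispositions, and another singles out possibility rules.

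Section 2 sets up the framework, and Section 3 gives examples. Section 4 states the axioms and the main theorem. Section 5 treats the case of a common scale. Sections 6 and 7 discuss earlier work and the limits of the results. All proofs are in the appendix.

## 2. A Framework for Graded Bipolar Decisions

Let $X^+$ and $X^-$ be finite nonempty sets of positive and negative arguments. A *pro profile* is a vector $a\in P=[0,1]^{X^+}$, a *con profile* is a vector $p\in N=[0,1]^{X^-}$, and an *option* is any pair $(a,p)$. We write $0$ and $1$ for the extreme profiles. As in the model of Dubois et al. (2008), a criterion with a good and a bad side is split into two arguments. Their options are those with Boolean profiles.

For a relation $\succeq$ on options, $\succ$ and $\sim$ denote its asymmetric and symmetric parts. The relation is *quasi-transitive* if $\succ$ is transitive, and *acyclic* if there is no cycle $A_1\succ\dots\succ A_n\succ A_1$. Acyclicity is the weaker condition. It says only that every finite nonempty set contains an unbeaten option.

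**Definition 1.** *A relation $\succeq$ is a* crossed rule *if, for some function $\sigma:P\times N\to\mathbb R$ that is nondecreasing in every coordinate,*
$$(a,p)\succeq(b,q)\iff\sigma(a,q)\ge\sigma(b,p).$$
*It is a* continuous crossed rule *if $\sigma$ is continuous.*

**Definition 2.** *A* net predisposition *is a function $\mathrm{NP}(a,p)=U(a)-V(p)$ with $U$ and $V$ nondecreasing. It is* efficient *if $U$ and $V$ are strictly increasing in every coordinate. It* refines *$\succeq$ if $A\succ B$ implies $\mathrm{NP}(A)>\mathrm{NP}(B)$.*

Like the capacities of Cumulative Prospect Theory, $U$ and $V$ need not be additive over individual arguments.

**Definition 3.** *A* level *is a number $t$ with $\sigma(0,0)<t<\sigma(1,1)$.*

- *The preference $(a,p)\succ(b,q)$ is* decided at *$t$ if $\sigma(b,p)<t<\sigma(a,q)$.*
- *A pro profile $a$* crosses *$t$ if $\sigma(a,0)<t<\sigma(a,1)$. A con profile $p$* crosses *$t$ if $\sigma(0,p)<t<\sigma(1,p)$.*
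- *The level $t$ is a* veto level *if no pro profile crosses it, or if no con profile crosses it.*
- *The other levels form an open set, whose component intervals are the* bands.

To see the meaning of a veto, suppose that no con profile crosses $t$. Then each con profile is either heavy, with $\sigma(\cdot,p)\ge t$, or light, with $\sigma(\cdot,p)\le t$. An option with heavy cons never beats an option with light cons, whatever their pros.

## 3. Elementary Crossed Rules

### 3.1 Sums and Maxima

The choice $\sigma(a,q)=U(a)+V(q)$ ranks options by net predisposition. The choice
$$\sigma(a,q)=\max\big(\sigma^+(a),\sigma^-(q)\big)$$
gives what we call a *possibility rule*. Suppose that each argument $i$ has an importance $\pi_i\in[0,1]$. Take $\sigma^+(a)=\max_i\min(\pi_i,a_i)$, and define $\sigma^-$ likewise. On Boolean options this is the rule $\succeq^{\mathrm{BiPoss}}$ of Dubois et al. It has no veto level when the most important pro and the most important con are equally important.

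### 3.2 Cycles and Vetoes

A natural compromise between these two rules can already be incoherent.

**Example 1** (Lena's flats). *Lena marks the pros and the cons of each flat out of 20. In a case, she counts the stronger part twice and the weaker part once: $\sigma(x,y)=2\max(x,y)+\min(x,y)$. Consider the flats $A=(0,7)$, $B=(5,10)$ and $C=(17,20)$. Then $A\succ B$ by 20 against 19, $B\succ C$ by 45 against 44, and $C\succ A$ by 41 against 40.*

A veto, on the other hand, lets a coherent person use two unrelated systems of weights.

**Example 2** (Leo's jobs). *A job has two pros, salary $a_1$ and interest $a_2$, and one con, the commute $p$. Let*
$$\sigma(a,p)=\begin{cases}(p-\tfrac12)(1+a_1)&\text{if }p\ge\tfrac12,\\ (p-\tfrac12)(2-a_2)&\text{if }p\le\tfrac12.\end{cases}$$
*This continuous crossed rule is a weak order. Jobs with $p<\frac12$ come first, ranked by $(\frac12-p)/(2-a_2)$. Jobs with $p=\frac12$ come next. The others come last, ranked by $(1+a_1)/(p-\frac12)$. The only veto level is $0$.*

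*When both commutes are $\frac34$, Leo prefers the profile $(1,0)$ to $(0,1)$. When both are $\frac14$, he prefers $(0,1)$ to $(1,0)$. So no net predisposition refines his preference.*

## 4. Refining Acyclic Crossed Rules

### 4.1 Axioms for Crossed Comparisons

Continuous crossed rules can be recognized without reference to $\sigma$.

**Completeness** $A\succeq B$ or $B\succeq A$.

**Monotony** If $a\ge b$ and $p\le q$, then $(a,p)\succeq(b,q)$.

**Continuity** The relation $\succeq$ is closed in $(P\times N)^2$.

**Double Cancellation** If $(a,q)\succeq(b,p)$ and $(b,r)\succeq(c,q)$, then $(a,r)\succeq(c,p)$.

**Proposition 1.** *A relation is a continuous crossed rule if and only if it satisfies these four axioms.*

Thus the crossed form amounts to the double cancellation axiom of conjoint measurement, taken without transitivity.

### 4.2 The Refinement Theorem

**Theorem 1.** *For a continuous crossed rule $\succeq$, the following statements are equivalent:*

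1. *$\succeq$ is acyclic.*
2. *For every band $W$ and every finite set $F$ of options, there is an efficient real-valued net predisposition such that $\mathrm{NP}(A)>\mathrm{NP}(B)$ whenever $A,B\in F$ and $A\succ B$ is decided at a level of $W$.*

**Corollary 1.** *For a continuous crossed rule with no veto level, the following statements are equivalent:*

1. *It is acyclic.*
2. *On every finite set of options, it is refined by an efficient real-valued net predisposition.*
3. *On the set of all options, it is refined by one efficient net predisposition with values in an ordered field containing $\mathbb R$.*

Such a rule can therefore differ from a net predisposition only by declaring more ties.

Example 2 shows that the condition on vetoes cannot be removed from Corollary 1. Neither can continuity. In that example, change $\sigma(a,p)$ to $2$ whenever $a=(1,1)$ or $p=1$. The zero profiles now cross every level, so there is no veto level. The rule is still acyclic, because an option with $a=(1,1)$ is never beaten and an option with $p=1$ beats nothing. But Leo's reversal remains.

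### 4.3 The Structure Behind the Theorem

The proof rests on three propositions. The first says that, within a band, the pros act through a single number, and so do the cons. Call a continuous nondecreasing function $S:[0,1]^2\to\mathbb R$ a *scalar rule*. This is the case of one pro and one con, so all the vocabulary above applies. To *truncate* a value to a closed interval is to replace it by the nearest point of that interval.

**Proposition 2.** *Let $W$ be a band of an acyclic continuous crossed rule, and let $\sigma_W$ be $\sigma$ truncated to the closure of $W$. Then*
$$\sigma_W(a,p)=S(f(a),g(p)),$$
*where $f$ and $g$ are continuous nondecreasing maps onto $[0,1]$ and $S$ is an acyclic scalar rule with no veto level.*

We extend a scalar rule to $\mathbb R^2$ by truncating both coordinates to $[0,1]$. This creates no cycle. A level $t$ is *regular* if the set $C_t=\{S=t\}\subset\mathbb R^2$ has empty interior. All but countably many levels are regular. Let $I_t$ and $J_t$ be the projections of $C_t$ on the two axes.

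**Proposition 3.** *Let $t$ be a regular level of a scalar rule with no cycle of length three. Then one of the following holds.*

1. *$C_t$ is a horizontal or vertical line, and $t$ is a veto level.*
2. *$t$ is* qualitative*: $C_t$ is the boundary of a quadrant, which is either $\{S<t\}=\{x<x_0,\ y<y_0\}$ or $\{S>t\}=\{x>x_0,\ y>y_0\}$.*
3. *$t$ is* additive*: there are continuous nondecreasing surjections $u:I_t\to[0,1]$ and $v:J_t\to[0,1]$, and a continuous nondecreasing $\varphi:[0,2]\to\mathbb R$ with $\varphi^{-1}(t)=\{1\}$, such that on $I_t\times J_t$*
$$S(x,y)=\varphi(u(x)+v(y))\quad\text{whenever }0<u(x)+v(y)<2,$$
*while $S\le\varphi(0)$ where $u+v=0$, and $S\ge\varphi(2)$ where $u+v=2$. Moreover, neither $u$ nor $v$ is constant near a finite endpoint of its domain.*

In the third case we call $(u,v)$ a *chart* at $t$. Longer cycles are used to show that charts fit together.

**Proposition 4.** *Let $(u,v)$ and $(u',v')$ be charts at levels $t$ and $t'$ of an acyclic scalar rule. Suppose that $u$ is nonconstant on $I=I_t\cap I_{t'}$ and $v$ is nonconstant on $J=J_t\cap J_{t'}$. Then, for some $\lambda\ge0$, the function $u'-\lambda u$ is constant on $I$ and $v'-\lambda v$ is constant on $J$.*

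To prove Theorem 1, we glue the charts of the middle levels into one dominant pair of weights. We then account for lower and higher levels by terms of smaller and smaller orders of magnitude.

## 5. Rules on a Common Scale

We now add three axioms. The first two are those of Dubois et al. (2008). The third says that all the pros at full strength exactly offset all the cons at full strength, so that the two sides range over the same scale.

**Weak Unanimity** If $(a,0)\succeq(b,0)$ and $(0,p)\succeq(0,q)$, then $(a,p)\succeq(b,q)$.

**Non-Triviality** $(1,0)\succ(0,1)$.

**Common Scale** $(1,1)\sim(0,0)$.

**Definition 4.** *Take a possibly empty family of disjoint subintervals of $(0,1]$, called* layers*. Each layer is of one of two forms:*

- *an open interval $(c,d)$, with an increasing bijection $h:[c,d)\to[0,\infty)$;*
- *an interval $(c,1]$, with an increasing bijection $h:[c,\infty)\to[0,\infty)$.*

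*Let $h^{-1}$ be the inverse of this bijection, and put $h=0$ below $c$. The associated* stacked sum *on $[0,1]$ is*
$$x\oplus y=\begin{cases}h^{-1}(h(x)+h(y))&\text{if }\max(x,y)\text{ lies in the layer of }h,\\ \max(x,y)&\text{if }\max(x,y)\text{ lies in no layer.}\end{cases}$$

Strengths add up within a layer, and everything below the layer is drowned.

**Theorem 2.** *The following statements are equivalent:*

1. *$\succeq$ is a quasi-transitive continuous crossed rule satisfying Weak Unanimity, Non-Triviality and Common Scale.*
2. *There are continuous nondecreasing maps $\sigma^+$ and $\sigma^-$ onto $[0,1]$, and a stacked sum $\oplus$, such that*
$$(a,p)\succeq(b,q)\iff\sigma^+(a)\oplus\sigma^-(q)\ge\sigma^+(b)\oplus\sigma^-(p).$$

The two rules of Section 3.1 are the extremes of this family. The next axiom is a graded form of one of the negligibility conditions of Dubois et al.

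**Negligibility** If $(a,0)\succ(b,0)$ and $(a,p)\succ(0,0)$, then $(a,p)\succ(b,0)$.

**Corollary 2.** *A rule as in Theorem 2 is transitive if and only if it is represented by a net predisposition. It satisfies Negligibility if and only if $\oplus=\max$.*

## 6. Related Works

In conjoint measurement, a continuous weak order on two essential connected factors is additive if it satisfies independence and double cancellation (Debreu, 1960; see also Luce & Tukey, 1964, and Krantz et al., 1971). For monotone relations on cubes, Theorem 1 says what survives when independence is dropped and transitivity is reduced to acyclicity.

Several of our tools come from this tradition. Lemma 2 below is a version with ties of Debreu's (1958) theorem on the quadruple condition, and it uses the method of standard sequences. The gluing of local additive representations goes back to Debreu and was studied by Chateauneuf and Wakker (1993). The passage from finite representations to a non-Archimedean one is in the manner of Narens (1974). On finite sets, additive representations are characterized by cancellation conditions of all orders (Scott, 1964). In Corollary 1, the conditions needed for a refinement all follow from acyclicity.

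Nontransitive conjoint measurement (Fishburn, 1990; Bouyssou & Pirlot, 2002) builds representations that allow cycles, whereas we ask what their absence implies. Bouyssou and Marchant (2009) obtain additive representations of a partition into finitely many ordered categories. Closest in spirit is the work of Segal and Sobel (2002). They obtain minimum, maximum, sum and their combinations for symmetric weak orders, assuming that a change in a common component never reverses a strict preference. We assume no symmetry, our preferences need not be transitive, and the absence of reversals within a band is derived.

Apart from a possible top layer $(c,1]$, a stacked sum is an ordinal sum of strict triangular conorms (Mostert & Shields, 1957; Klement, Mesiar, & Pap, 2000). Grabisch, De Baets, and Fodor (2004) extend triangular conorms, including ordinal sums, to bipolar scales, and show that only strict ones give a group. That literature starts from an associative operation. In Theorem 2, neither associativity nor commutativity is assumed.

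## 7. Conclusion

For continuous monotone rules on freely combined graded arguments, the crossed scheme is much less general than it looks. Once cycles are excluded, all it adds to net predispositions is ties and vetoes. The refinement of the bipolar possibility rule by a net predisposition is thus an instance of a general fact.

The results do not cover incomplete relations, which express conflict by incomparability. Nor do they cover rules that first delete the arguments shared by the two options. The proofs also use the free combination of pros and cons. We do not know what remains true if the positive and negative parts of a criterion can never both be present.

## Appendix A. Proofs

We write $\succ^*$ for the transitive closure of $\succ$. Two symmetries preserve cycles and vetoes. *Transposition* exchanges the roles of pros and cons. *Reflection* replaces $\sigma(a,p)$ by $-\sigma(1-a,1-p)$.

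**Level curves.** Let $t$ be a regular level of a scalar rule $S$. Since $C_t$ contains no open rectangle, for $x<x'$ and $y<y'$ we have
$$S(x,y)\ge t\Rightarrow S(x',y')>t,\qquad S(x',y')\le t\Rightarrow S(x,y)<t.\tag{1}$$
Hence each line $x-y=\rho$ meets $C_t$ in exactly one point $(x(\rho),y(\rho))$. The function $x(\rho)$ is nondecreasing, $y(\rho)$ is nonincreasing, and both are continuous. A *flat* is a maximal nondegenerate horizontal or vertical segment of this curve, possibly unbounded.

Put $\alpha=S(1,0)$ and $\beta=S(0,1)$. The extended $S$ takes each of these values on a quadrant, so $t\ne\alpha,\beta$. By the intermediate value theorem on the sides of the square:

- $C_t$ begins with a horizontal half-line if $t<\beta$, and with a vertical one if $t>\beta$;
- $C_t$ ends with a vertical half-line if $t<\alpha$, and with a horizontal one if $t>\alpha$.

Also,
$$I_t=\{x:S(x,0)\le t\le S(x,1)\},\qquad J_t=\{y:S(0,y)\le t\le S(1,y)\}.\tag{2}$$

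An ordinate $y$ is *active* if some point $(x_1,y)\in C_t$ is not interior to a vertical flat. Active abscissas are defined by transposition. If $y$ is active, then
$$\text{for every }\varepsilon>0\text{ there is }x_0\text{ with }S(x_0,y-\varepsilon)<t<S(x_0,y+\varepsilon).\tag{3}$$
Indeed, either $S(x_1,y+\varepsilon)>t$ or $S(x_1,y-\varepsilon)<t$. Take $x_0$ slightly below $x_1$ in the first case and slightly above it in the second, and use (1).

**Lemma 1.** *Suppose that $S$ has no cycle of length three and that $t$ is regular. If $(x,q),(x',q)\in C_t$ and $y$ is active, then $S(x,y)=S(x',y)$. The transposed statement also holds.*

*Proof.* Suppose $S(x,y)<S(x',y)$. For small $\varepsilon$ we have $S(x,y+\varepsilon)<S(x',y-\varepsilon)$. With $x_0$ as in (3), we get the cycle
$$(x',y+\varepsilon)\succ(x,y-\varepsilon)\succ(x_0,q)\succ(x',y+\varepsilon).\qquad\square$$

***Proposition 1.*** Necessity is immediate. Conversely, define $(a,p)\sqsupseteq(b,q)$ by $(a,q)\succeq(b,p)$. This relation is complete and closed, and Double Cancellation says that it is transitive. A closed weak order on a cube has a continuous real representation $\sigma$ (Debreu, 1954). By Monotony, $\sigma$ is nondecreasing. $\square$

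***Proposition 2.*** For pro profiles $a,b$, let $D(a,b)$ be the open set of levels $t$ such that $\sigma(b,r)<t<\sigma(a,r)$ for some $r$. Define $D$ likewise for con profiles. Say that $p$ *meets* $t$ if $\sigma(0,p)\le t\le\sigma(1,p)$, and likewise for pro profiles. We shall show that $D(a,b)$ and $D(b,a)$ cannot both intersect $W$.

*Step 1: nearby levels.* Suppose that $t\in D(a,b)$, with witness $r$, and that $p$ meets $t$. Choose $c$ with $\sigma(c,p)=t$. For all $p',p''$ near $p$,
$$(a,p')\succ(c,r)\succ(b,p'').\tag{4}$$
By acyclicity, therefore, no con profile meets both a level of $D(a,b)$ and a level of $D(b,a)$. The transposed statement also holds.

It follows that no function $\sigma(\cdot,q)$ is constant with a value $t\in W$. Otherwise, take $p$ crossing $t$. Then $D(p,q)$ contains the levels just above $t$ and $D(q,p)$ contains those just below, and a pro profile crossing $t$ meets levels of both. By transposition, no $\sigma(a,\cdot)$ is constant with a value in $W$.

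Identify a real number $y$ with the con profile whose coordinates all equal $y$, truncated to $[0,1]$. Each $t\in W$ is crossed by some such $y$. Indeed, the sets $\{y:\sigma(1,y)\le t\}$ and $\{y:\sigma(0,y)\ge t\}$ are disjoint proper closed subsets of $\mathbb R$, so they do not cover it.

*Step 2: ties.* Fix $b$. Let $\gamma$ be a continuous nondecreasing path from $0$ through $b$ to $1$, and put $S(x,y)=\sigma(\gamma(x),y)$. This is an acyclic scalar rule. Let $t\in W$ be regular for $S$. By Step 1, $C_t$ contains no horizontal or vertical line, so there are active ordinates. Suppose that $\sigma(a,q)=\sigma(b,q)=t$ for a pro profile $a$ and a real $q$. We claim:

- (i) No active $y$ meets a level of $D(a,b)\cup D(b,a)$. In particular, $t$ is not in this union.
- (ii) If $t_1\in D(a,b)$, $t_1<t$, and some real $y^*$ meets both levels, then $\sigma(0,q)=t$.
- (iii) If $t_1\in D(b,a)$, $t_1>t$, and some real $y^*$ meets both levels, then $\sigma(1,q)=t$.

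For (i), property (3) gives $(b,y-\varepsilon)\succ(\gamma(x_0),q)\succ(a,y+\varepsilon)$. If $y$ met a level of $D(a,b)$, then (4) would close a cycle for small $\varepsilon$. The same argument works with $a$ and $b$ exchanged.

For (ii), suppose that $\sigma(0,q)<t$. Let $x_1$ be the least $x$ with $S(x,q)=t$. It is an active abscissa, and $S(x_1,0)\le\sigma(b,0)<t_1$. Take $(x^*,y^*)\in C_t$, and consider the closed interval $\{y:S(x^*,y)=t\}$, which is not $\mathbb R$.

- If it has a least element $y$, then $S(0,y)\le S(0,y^*)\le t_1$.
- Otherwise it equals some $(-\infty,y]$, and Lemma 1 gives $S(0,y)\le S(x_1,y)=S(x_1,0)<t_1$.

In both cases $y$ is active and meets $t_1$, contrary to (i). Claim (iii) is the reflection of (ii).

*Step 3: distant levels.* Suppose that $s\in D(a,b)$ and $s'\in D(b,a)$ both lie in $W$. They differ by Step 1, and we may assume $s<s'$. By compactness, there is $\delta>0$ such that any two levels of $[s,s']$ less than $\delta$ apart are met by a common real $y$. Put
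$$d=\inf\big(D(b,a)\cap[s,s']\big),\qquad \ell=\sup\big(D(a,b)\cap[s,d]\big).$$
Then $d-\ell\ge\delta$ by Step 1, and $(\ell,d)$ misses both $D(a,b)$ and $D(b,a)$. Since $\sigma(b,0)<s<s'<\sigma(b,1)$, for each $t\in[s,s']$ there is a real $q_t$ with $\sigma(b,q_t)=t$.

Let $t\in(\ell,\ell+\delta)$ be regular. Then $\sigma(a,q_t)=t$, since otherwise levels adjacent to $t$ would lie in $D(a,b)$ or $D(b,a)$. By (ii), $\sigma(0,q_t)=t$. By (i), applied with $0$ in place of $a$, we get $t\notin D(b,0)$. So the open set $D(b,0)$ misses $(\ell,\ell+\delta)$.

But $s'\in D(b,0)$. Let $e=\inf(D(b,0)\cap(\ell,s'])$, so that $e\ge\ell+\delta$. Take a regular $t\in(e-\delta,e)$. Then $\sigma(0,q_t)=t$, since otherwise levels just below $t$ would lie in $D(b,0)$. Now (iii), with $0$ in place of $a$, gives $\sigma(1,q_t)=t$. Thus $\sigma(\cdot,q_t)$ is constant, contrary to Step 1.

*Step 4: the factorization.* By Step 3, the functions $\sigma_W(a,\cdot)$ are totally ordered by pointwise comparison. They are not all equal, because levels of $W$ are crossed by con profiles. Let $f(a)$ be $\int_N\sigma_W(a,p)\,dp$, rescaled to have range $[0,1]$. Then $f(a)\ge f(b)$ if and only if $\sigma_W(a,\cdot)\ge\sigma_W(b,\cdot)$. Define $g$ by transposition.

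Thus $\sigma_W$ is a nondecreasing function of $(f,g)$. This function is continuous, because a continuous surjection between compact metric spaces is a quotient map. Its cycles lift to cycles of $\sigma$. Its levels are those of $W$, and each of them is crossed on both sides. $\square$

The next lemma is the source of additivity.

**Lemma 2.** *Let $K:[0,1]^2\to\mathbb R$ be continuous, nondecreasing in its first variable and nonincreasing in its second. Suppose that $K(x,y)$ has the sign of $x-y$, and that*
$$K(x,y)>K(x',y')\ \Rightarrow\ K(x',x)\le K(y',y).\tag{5}$$
*Then $K(x,y)=\psi(w(x)-w(y))$, where $w$ is an increasing homeomorphism of $[0,1]$ and $\psi$ is continuous and nondecreasing.*

*Proof.* Fix $s\in(0,K(1,0))$. When $K(1,y)\ge s$, let $\tau y$ be the least $x$ with $K(x,y)=s$. For $y,z$ in the domain of $\tau$ and small $\varepsilon>0$:

- from $K(\tau z,z)>K(\tau y-\varepsilon,y)$, (5) gives $K(\tau y-\varepsilon,\tau z)\le K(y,z)$;
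- from $K(\tau y,y)>K(\tau z-\varepsilon,z)$, its contrapositive gives $K(y,z)\le K(\tau y,\tau z-\varepsilon)$.

Hence $K(\tau y,\tau z)=K(y,z)$.

Put $z_0=0$ and $z_{i+1}=\tau z_i$. By uniform continuity, this increasing sequence stops at some $z_n$, with $K(1,z_n)<s$. The value $K(z_i,z_j)$ depends only on $i-j$, and is nondecreasing in $i-j$. For $x\in[0,1]$, let $x_s=z_i$ be the last term not exceeding $x$, and put $w_s(x)=i/n$. Since $K$ has a positive minimum on each set $\{x-y\ge\delta\}$, we have $x_s\to x$ as $s\to0$.

By Helly's selection theorem, along some sequence $s\to0$ the functions $w_s$ converge pointwise to a nondecreasing $w$, with $w(0)=0$ and $w(1)=1$. If $w(x)-w(y)<w(x')-w(y')$, then eventually $K(x_s,y_s)\le K(x'_s,y'_s)$. Passing to the limit, we obtain
$$K(x,y)>K(x',y')\ \Rightarrow\ w(x)-w(y)\ge w(x')-w(y').\tag{6}$$

Let $x>y$. Every sufficiently short interval $[y',x']$ satisfies $K(x',y')<K(x,y)$, so the increment of $w$ on it is at most $w(x)-w(y)$. Finitely many such intervals cover $[0,1]$, whence $w(x)>w(y)$. We can also choose $x>y$ with $w(x)-w(y)$ arbitrarily small, so the same bound shows that $w$ is continuous.

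Thus $w$ is a homeomorphism. By (6) and continuity, $K$ is a nondecreasing function of $w(x)-w(y)$. This function is continuous because its range is an interval. $\square$

***Proposition 3.*** If $C_t$ is a single flat, we are in case 1.

Suppose next that a horizontal flat and a vertical flat share an endpoint. If the vertical one is bounded, the ordinate $y_1$ of its other end is active. Lemma 1 then gives $S(x,y_1)=t$ for every abscissa $x$ of the horizontal flat. So $C_t$ contains a rectangle, contrary to regularity. By transposition, both flats are unbounded, and (1) puts us in case 2.

In the remaining case, the flats are pairwise disjoint, and the two half-lines of $C_t$ lie in distinct flats. Remove from $\mathbb R$ the interiors of the parameter intervals of all flats. What is left is a nonempty compact set with no isolated point, so it is the support of an atomless probability measure. Let $\kappa$ be its distribution function, and let $[\rho_0,\rho_1]$ be the convex hull of the support. Distinct parameters have the same value of $\kappa$ exactly when they belong to one flat.

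The formulas $\xi(x(\rho))=\kappa(\rho)=\eta(y(\rho))$ define a nondecreasing $\xi$ on $I_t$ and a nonincreasing $\eta$ on $J_t$. Both are onto $[0,1]$, and hence continuous. Put $I^0=x([\rho_0,\rho_1])$ and $J^0=y([\rho_0,\rho_1])$.

Let $H$ be the set of abscissas of a horizontal flat, and let $y\in J^0$. We claim that $S(\cdot,y)$ is constant on $H$. If $y$ is active, this is Lemma 1. Otherwise, $y$ lies between the end ordinates $y_1,y_2$ of a bounded vertical flat. These are active, so $S(\cdot,y_1)$ and $S(\cdot,y_2)$ are constant on $H$. They agree at a finite endpoint of $H$, which is an active abscissa. So $S$ is constant on $H\times[y_1,y_2]$, which proves the claim.

The claim and its transpose give a function $K$ such that
$$S(x,y)-t=K(\xi(x),\eta(y))\quad\text{on }(I_t\times J^0)\cup(I^0\times J_t).\tag{7}$$
It is continuous, since $\xi\times\eta$ is a quotient map on $I^0\times J^0$. It is monotone as in Lemma 2. It vanishes exactly on the diagonal, since $\xi=\eta$ on $C_t$.

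Suppose that (5) fails for some $x,y,x',y'$. By continuity we may assume $y'>0$. For small $\varepsilon$,
$$K(x,y)>K(x',y'-\varepsilon),\qquad K(x',x)>K(y',y),\qquad K(y',y'-\varepsilon)>K(x,x).$$
Options with $(\xi,\eta)$-coordinates $(x,y'-\varepsilon)$, $(x',y)$ and $(y',x)$ then form a cycle. So (5) holds and Lemma 2 applies.

Put $u=w\circ\xi$, $v=1-w\circ\eta$ and $\varphi(z)=t+\psi(z-1)$. Then $S=\varphi(u+v)$ on the set in (7). A point of $I_t\times J_t$ outside this set takes its abscissa from one unbounded flat and its ordinate from the other. So either it lies below and to the left of $I^0\times J^0$, with $u+v=0$ and $S\le\varphi(0)$, or it lies above and to the right, with $u+v=2$ and $S\ge\varphi(2)$.

Finally, a finite endpoint of $I_t$ is the abscissa of an unbounded vertical flat, and $\kappa$ takes its value on that flat nowhere else. So $u$ is not constant near this endpoint. The same holds for $v$. $\square$

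We shall use the fact that, on $I_t\times J_t$, the function $\varphi(u+v)$ is $S$ truncated to $[\varphi(0),\varphi(2)]$.

***Proposition 4.*** For intervals $E=[x,x']\subset I_t$ and $E'=[y,y']\subset J_t$, write $u(E)$ and $v(E')$ for the increments of $u$ and $v$. We first show that
$$u(E)>v(E')\ \Rightarrow\ (x',y')\succ^*(x,y).\tag{8}$$

There is an integer $n\ge1$ with $\varphi(1+u(E)/n)>\varphi(1+v(E')/n)$. If $v(E')=0$, take $n=1$. Otherwise, the intervals $[1+v(E')/n,\,1+u(E)/n]$ overlap consecutively for large $n$. If $\varphi$ were constant on each, it would be constant on some $[1,1+\varepsilon]$, contrary to $\varphi^{-1}(t)=\{1\}$.

By cutting $E$ and $E'$ into $n$ pieces of equal increment, we may assume $n=1$. Choose $x_0$ and $y_0$ with $u(x_0)=1-v(y)$ and $v(y_0)=1-u(x)-\varepsilon$. For small $\varepsilon>0$,
$$\varphi(1+u(E)-\varepsilon)>\varphi(1+v(E'))\quad\text{and}\quad\varphi(1)>\varphi(1-\varepsilon).$$
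These inequalities give $(x',y')\succ(x_0,y_0)\succ(x,y)$, which proves (8). By transposition, $u(E)<v(E')$ implies $(x,y)\succ^*(x',y')$.

Now let $E\subset I$ and $E'\subset J$. Apply these implications to both charts. By acyclicity, $u(E)-v(E')$ and $u'(E)-v'(E')$ never have strictly opposite signs.

Suppose that $u(E)$ and $v(E')$ are positive. Cut $E$ into $n$ pieces of equal $u$-increment, and $E'$ into $k$ pieces of equal $v$-increment. Averaging over pairs of pieces shows that
$$u(E)/n>v(E')/k\ \Rightarrow\ u'(E)/n\ge v'(E')/k,$$
and likewise with both inequalities reversed. Letting $n/k$ tend to $u(E)/v(E')$ from each side, we get $u'(E)/u(E)=v'(E')/v(E')$. So all these ratios equal one constant $\lambda\ge0$.

If $u(E)=0$, then $u'(E)\le v'(E')=\lambda v(E')$ whenever $v(E')>0$. Since $v(E')$ can be arbitrarily small, $u'(E)=0$. The case $v(E')=0$ is symmetric. $\square$

***Theorem 1.*** **(2 ⇒ 1).** Consider a cycle $(a_i,p_i)\succ(a_{i+1},p_{i+1})$, with indices modulo $n$. Let
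$$O_i=\big(\sigma(a_{i+1},p_i),\ \sigma(a_i,p_{i+1})\big).$$
Let $t$ be a veto level, and suppose that some $O_i$ has a point below $t$.

- If no pro profile crosses $t$, then $\sigma(a_{i+1},\cdot)\le t$, so $O_{i+1}$ lies below $t$.
- If no con profile crosses $t$, then $\sigma(\cdot,p_i)\le t$, so $O_{i-1}$ lies below $t$.

Going round the cycle, we find that every $O_i$ lies below $t$. Thus the $O_i$ all lie on the same side of each veto level, and so they lie in one band. The net predisposition of statement 2 would then decrease strictly all round the cycle, which is impossible.

**(1 ⇒ 2).** Take $S,f,g$ from Proposition 2. By transposition, assume $\alpha\le\beta$. Let $G$ be the finite set of points $(f(a),g(q))$, where $a$ and $q$ are profiles occurring in $F$. Let $T$ contain one regular level from each gap between consecutive values of $S$ on $G$.

Say that a pair $(U,V)$ of bounded nondecreasing functions on $\mathbb R$ *separates* $t$ if, for points of $G$,
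$$S(x,y)>t>S(x',y')\ \Rightarrow\ U(x)+V(y)>U(x')+V(y').$$
It suffices to separate all of $T$ by one pair. We can then use $U\circ f$ and $V\circ g$, adding to each a small multiple of the sum of the coordinates to obtain efficiency.

Call a level *low* if it is below $\alpha$, *middle* if it is in $(\alpha,\beta)$, and *high* if it is above $\beta$.

*Step 1: low levels.* Let $t$ be a low additive level. Then $I_t$ and $J_t$ are unbounded below, and $\{S<t\}\subset I_t\times J_t$. Extend its chart $(u,v)$ to $\mathbb R$ in any bounded nondecreasing way. We claim that, for every $s\le t$,
$$(u,v)\text{ separates }s,\quad\text{or}\quad u(x)=v(y)=0\text{ wherever }S(x,y)<s.\tag{9}$$

If $s\le\varphi(0)$, the second alternative holds by Proposition 3. Suppose $s>\varphi(0)$. A point with $S<s$ has $\varphi(u+v)<s$, and hence $u+v<1$. A point with $S>s$ either lies in $I_t\times J_t$ and has $\varphi(u+v)>s$, or lies outside it and has $u+v\ge1$. So the first alternative holds. In particular, $(u,v)$ separates $t$.

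If $t$ is low and qualitative, with corner $(x_0,y_0)$, let $u$ and $v$ be the indicators of $x\ge x_0$ and $y\ge y_0$. Again $(u,v)$ separates $t$, and (9) holds.

Suppose now that $(U,V)$ separates the members of $T$ below $t$. By (9), for small $\varepsilon>0$ the pair $(u+\varepsilon U,\,v+\varepsilon V)$ separates those levels and also $t$. By induction, one pair $(U^-,V^-)$ separates all low members of $T$. By reflection, one pair $(U^+,V^+)$ separates all high members. Adding constants, we may assume $U^-,V^-\le0\le U^+,V^+$.

If all levels are low, or all are high, we are done. So assume $\alpha<S(1,1)$ and $\beta>S(0,0)$.

*Step 2: a chain through the middle.* Choose regular levels $t_0<\dots<t_k$, with $k\ge1$, such that:

- if low levels exist, then $t_0$ is low and exceeds all low members of $T$, and no other $t_i$ is low;
- if high levels exist, then $t_k$ is high and lies below all high members of $T$, and no other $t_i$ is high;
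- each middle member of $T$ is some $t_i$, with $t_{i+1}$ a middle level in the same gap;
- any two consecutive $t_i$ are crossed by a common abscissa and by a common ordinate.

This is possible because there is no veto level. Indeed, by compactness, the last condition holds for any two sufficiently close levels in a compact interval of levels. We use an interval containing $T$ and a neighborhood of each of $\alpha,\beta$ that is a level.

We claim that every $t_i$ is additive. A middle level is additive, because both its half-lines are horizontal and it is not a veto level. Suppose that $t_0$ is low and qualitative, with corner $(x_0,y_0)$. Let $x^*$ and $y^*$ cross both $t_0$ and $t_1$. Then $x^*<x_0$ and $y^*<y_0$, so $S(x^*,y^*)<t_0$. If $t_1$ were qualitative, it would be high, and the same reasoning would give $S(x^*,y^*)>t_1$. So $t_1$ has a chart $(u,v)$.

Both $x_0$ and $y_0$ cross $t_1$, so $(x_0,y_0)$ is interior to $I_{t_1}\times J_{t_1}$. Since $t_1>\alpha$, the interval $J_{t_1}$ has a finite lower endpoint, and hence $v(y_0)>0$. Also $u(x_0)+v(y_0)<1$, because $t_0<t_1$. Thus $S=\varphi(u+v)$ near the corner.

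For small $\varepsilon,\delta>0$ we have $S(x_0+\varepsilon,y_0-\delta)>t_0=S(x_0,y_0)$, so
$$u(x_0+\varepsilon)+v(y_0-\delta)>u(x_0)+v(y_0).$$
Letting $\varepsilon\to0$ gives $v(y_0-\delta)=v(y_0)$. Likewise $u(x_0-\delta)=u(x_0)$. Then $S(x_0-\delta,y_0-\delta)=t_0$, contrary to (1). So $t_0$ is additive if it is low. By reflection, $t_k$ is additive if it is high.

*Step 3: gluing.* Let $t<t'$ be consecutive levels of the chain, so that $t<\beta$ and $t'>\alpha$. The intervals $I=I_t\cap I_{t'}$ and $J=J_t\cap J_{t'}$ are nondegenerate. By (2), $J$ runs from the finite lower endpoint of $J_{t'}$ to the finite upper endpoint of $J_t$. So the second function of each chart is nonconstant on $J$.

The first function of at least one chart is nonconstant on $I$. If $t$ is low, this is because $I$ ends at the finite upper endpoint of $I_t$. If $t$ is middle, it is because $I_t=\mathbb R$ and $I=I_{t'}$. Proposition 4 therefore applies in one direction, and its factor $\lambda$ is positive.

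By (2), a point of $I_{t_{i+1}}$ that lies in an earlier $I_{t_j}$ also lies in $I_{t_i}$. The same holds for the intervals $J_{t_i}$. So we can rescale and translate the charts one after another to make them agree. We obtain continuous nondecreasing functions $u$ and $v$ that restrict, up to additive constants, to a positive multiple of each chart. Extend them constantly to $\mathbb R$, and normalize so that $\min u=\min v=0$.

*Step 4: conclusion.* For a middle level $t$ of the chain, $I_t=\mathbb R$ and $J_t$ is a compact interval $[p_t,q_t]$. Put $z_t=v(q_t)=\max u+v(p_t)$. Then
$$S>t\Rightarrow u+v\ge z_t,\qquad S<t\Rightarrow u+v\le z_t.$$
This follows from the chart when $y\in J_t$, and from monotonicity otherwise. For the next middle level $t'$ we have $q_{t'}>q_t$, and $v$ is not constant just below $q_{t'}$, so $z_{t'}>z_t$. Hence $(u,v)$ separates every middle member of $T$.

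If $t_0$ is low, then $(u,v)$ is a positive multiple of an extension of its chart. So (9) holds for every low $s\in T$. By reflection, each high $s\in T$ is either separated by $(u,v)$, or is such that $u$ and $v$ are both maximal wherever $S>s$. Put
$$U=u+\varepsilon\big(U^-\mathbf 1_{\{u=0\}}+U^+\mathbf 1_{\{u=\max u\}}\big),$$
and define $V$ likewise. These functions are nondecreasing. For small $\varepsilon>0$, they preserve every strict inequality between values of $u+v$ on $G$.

Consider a low $s\in T$ that $(u,v)$ does not separate. By (9), the only unresolved comparisons are between points where $u=v=0$, and $(U^-,V^-)$ resolves them. High levels are symmetric. So $(U,V)$ separates $T$. $\square$

***Corollary 1.*** If $\sigma$ is constant, all three statements hold. Otherwise there is a single band, so statements 1 and 2 are equivalent by Theorem 1. Statement 3 clearly implies statement 1.

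Assume statement 2, and choose $(U_F,V_F)$ for each finite set $F$ of options. Take an ultrafilter on the family of these sets that contains $\{F:A\in F\}$ for every option $A$. The families $(U_F)$ and $(V_F)$ define functions into the corresponding ultrapower of $\mathbb R$, which is an ordered field. Each required strict inequality holds for a set of indices in the ultrafilter, and so holds in the ultrapower. $\square$

***Theorem 2.*** **(1 ⇒ 2).** Put $\sigma^+(a)=\sigma(a,0)$ and $\sigma^-(p)=\sigma(0,p)$. By Weak Unanimity, $\sigma$ is a nondecreasing function $S$ of $(\sigma^+,\sigma^-)$, and $S$ is continuous by compactness. By Common Scale, $\sigma^+$ and $\sigma^-$ have the same range. By Non-Triviality, this range is nondegenerate, and we normalize it to $[0,1]$. Thus $S$ is an acyclic scalar rule with $S(x,0)=S(0,x)=x$.

Let $Z=\{e\in[0,1]:S(e,e)=e\}$. This set is closed and contains $0$. If $\max(x,y)\in Z$, then $S(x,y)=\max(x,y)$ by monotonicity. We take the components of $[0,1]\setminus Z$ as layers.

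Every regular $t\in(0,1)$ is low, so it is qualitative or additive. If it is qualitative, its corner is $(t,t)$, and $t\in Z$. If it is additive, then $I_t=J_t=(-\infty,t]$ and $u(0)=v(0)=0$. Let $c$ be the last zero of $u$. For $x\in(c,t]$ we have $x=S(x,0)=\varphi(u(x))$. So $c=\varphi(0)$, and $u$ is the inverse of $\varphi$ on $[c,t]$. The same holds for $v$, so $u=v$. By continuity,
$$S(x,y)=\varphi(u(x)+u(y))\quad\text{for }c\le\max(x,y)\le t.$$
It follows that $c\in Z$ and that $(c,t]$ misses $Z$.

Now fix a layer with endpoints $c<d$. Every regular $t\in(c,d)$ is additive, with this same $c$. By Proposition 4, the charts of these levels are proportional. So there is a continuous $h$ on $[0,d)$, zero on $[0,c]$ and strictly increasing on $[c,d)$, and a continuous nondecreasing $\Phi$, such that
$$S(x,y)=\Phi(h(x)+h(y))\quad\text{for }c\le\max(x,y)<d.$$
In particular $\Phi(h(x))=x$ on $[c,d)$. Let $M$ be the limit of $h$ at $d$.

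If $M=\infty$, then $\Phi=h^{-1}$, and $S(d,d)=d$ by continuity. So the layer is open and has the required form.

If $M<\infty$, the formula extends by continuity to $\max(x,y)=d$. For $x>y$ we have $(x,y)\succ(0,0)\succ(y,x)$, so quasi-transitivity gives $S(x,x)>S(y,y)$. Hence $\Phi$ is strictly increasing on $[0,2M]$, and $S(d,d)=\Phi(2M)>\Phi(M)=d$. Thus $d\notin Z$, and the layer is $(c,1]$. Extend $h$ linearly beyond $1$. Then $S$ and $\oplus$ differ only by an increasing transformation of the values above $1$, so they define the same rule.

**(2 ⇒ 1).** A stacked sum is continuous and nondecreasing, and has $0$ as a neutral element. So only quasi-transitivity needs proof. Suppose that
$$x\oplus y'>x'\oplus y\quad\text{and}\quad x'\oplus y''>x''\oplus y'.$$
We must show that $x\oplus y''>x''\oplus y$. Let $m$ be the largest of the six numbers.

Suppose that $m$ lies in no layer. Then the stacked sum of two of these numbers equals $m$ if one of them is $m$, and is less than $m$ otherwise. So $x',y,x'',y'$ are all less than $m$, and $x\oplus y''=m>x''\oplus y$.

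Suppose that $m$ lies in a layer, with function $h$ and lower endpoint $c$. Then $h(z\oplus z')=h(z)+h(z')$ for all $z,z'\le m$. Apply $h$ to the two inequalities. Both are preserved weakly. One in which $m$ occurs remains strict, since its left side exceeds $c$. Adding and cancelling gives $h(x)+h(y'')>h(x'')+h(y)$, and hence $x\oplus y''>x''\oplus y$. $\square$

***Corollary 2.*** We work in the coordinates $(\sigma^+,\sigma^-)$. If some $e>0$ lies in no layer, then $(0,0)\sim(e,e)\sim(e,0)$, while $(e,0)\succ(0,0)$. So transitivity forces the single layer $(0,1]$, and the rule is then represented by $h\circ\sigma^+-h\circ\sigma^-$. The converse is clear.

Negligibility says that $x>x'$ and $x>y$ imply $x>x'\oplus y$. This holds for the maximum. If there is a layer, it fails when $x'=y$ lies just above the lower endpoint of the layer and $x=y\oplus y$. $\square$
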